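# Unpaired Snapshots of Linear mRNA–Protein Networks: Four Generic Episodes Suffice and Three Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov-based treatment design identifies a linearised mRNA–protein network from the joint covariance of its transcripts and proteins, so both must be measured in the same cell. We determine how far this requirement can be relaxed. Suppose the two modalities are measured in different cells, so that no mRNA–protein covariance is observed. We assume $n\ge2$ genes, known isotropic noise, degradation and translation rates shared by all episodes, and an unrestricted stable regulatory matrix in each episode. For almost every parameter, four episodes determine all rates and all regulatory matrices uniquely. Three do not: an open set of data has at least $2^n$ explanations, and every gene is the top-ranked intervention target in one of them. The exact threshold is three episodes if the mean mRNA-to-protein ratios are known, and one if the rates are known. For known rates and a common mRNA lifetime, we recover almost every network by an explicit formula with a checkable certificate.

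## 1 Introduction

Early treatment of a gene network near a tipping point requires its system matrix, because the effect of an intervention depends on the dominant left eigenvector. Anonymous (2026), our source paper, recovers this matrix from snapshots through the Lyapunov equation and proves a generic identifiability result for a single episode. That result uses the covariance of every transcript with every protein. Transcriptomic and proteomic assays destroy the cell, however, and are commonly run on separate aliquots. They then supply only the two diagonal blocks of the covariance.

We know of no identifiability result for this situation. The theory of continuous Lyapunov models (Varando & Hansen, 2020; Dettling et al., 2023) starts from the full covariance. Recent extensions allow two-cycles and latent variables (Garcez Vicente & Salehkaleybar, 2026) or use interventions (Salehkaleybar, 2026), but still observe the measured variables jointly. Covariance completion (Zare et al., 2017) fills in missing entries when the drift is known. Separate recordings have been combined using time series (Turaga et al., 2013) or non-Gaussian latent factors (Sturma et al., 2023), and neither is available in stationary Gaussian snapshots.

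We keep the source's model and discard the whole cross-covariance. We assume known isotropic noise and rates that stay fixed across episodes. Our contributions are as follows. (a) **Identification without pairing:** four episodes identify almost every parameter, among all stable alternatives. Three suffice with known mean ratios, and one with known rates. (b) **Matching lower bounds:** with one episode fewer, in either unknown-rate setting, an open set of data has at least $2^n$ explanations with conflicting targets. (c) **Explicit recovery:** for known rates and a common mRNA lifetime, the missing block is generically the graph of an invariant subspace computed from the data.

## 2 Preliminaries and Backgrounds

**Linearised model.** Let $n\ge2$. The deviation from equilibrium obeys $\dot x=Ax+w$, and its stationary covariance is $C$, where

$$A=\begin{pmatrix}-R&B\\G&-S\end{pmatrix},\qquad C=\begin{pmatrix}M&X\\X^\top&P\end{pmatrix},\qquad AC+CA^\top+2I=0. \tag{1}$$

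The known isotropic noise covariance has been rescaled to $2I$. The diagonal matrices $R,S,G$ hold the mRNA degradation, protein degradation and translation rates $\rho=(r,s,g)\in(0,\infty)^{3n}$. The regulatory matrix $B$ ranges over

$$U_\rho=\{B\in\mathbb R^{n\times n}:A\text{ is Hurwitz}\}.$$

For a simple dominant eigenvalue, the participation factors $\kappa$ are the diagonal entries of its spectral projector. They sum to one, and the source ranks targets by $|\kappa|$.

We write $\operatorname{Sym}(Y)=Y+Y^\top$. A matrix $L$ is *positive stable* if $-L$ is Hurwitz. A matrix is *nonderogatory* if all its complex eigenspaces are one-dimensional.

**Unpaired snapshot data.** Measuring the two modalities in separate cells gives two centred Gaussian laws. At the population level it therefore reveals exactly

$$f_\rho(B):=(M,P).$$

**Assumption 1.** *The $H$ episodes share the rates $\rho$. Episode $k$ is stationary, with regulatory matrix $B^{(k)}\in U_\rho$.*

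The source's simulations also keep the rates fixed and vary only transcription. Write $\xi=(\rho,B^{(1)},\dots,B^{(H)})$. "Almost every" refers to Lebesgue measure on this open subset of $\mathbb R^{3n+Hn^2}$.

## 3 Addressed Problem and Challenging Issues

Let $q$ be the number of unknown rates per gene. We consider three settings.

- $q=3$: no rate is known, as in the source.
- $q=2$: the ratios $s_i/g_i$ are known. They equal the equilibrium mRNA-to-protein ratios.
- $q=0$: all rates are known.

The data map $F_H(\xi)$ lists these $(3-q)n$ known numbers together with $f_\rho(B^{(1)}),\dots,f_\rho(B^{(H)})$.

**Problem 1.** *Find the least $H$ such that $F_H^{-1}(F_H(\xi))=\{\xi\}$ for almost every $\xi$.*

One modality alone never suffices, even with known rates, since it gives $n(n+1)/2<n^2$ numbers per episode. Two modalities give $n^2+n$.

**Challenging issues.** Without $X$, equation (1) is quadratic in the unknowns, so the source's linear regression is unavailable. A full-rank Jacobian would give only finitely many solutions. Uniqueness near one witness need not extend either, because a map can fold, as $x\mapsto x^3-x$ does. We must rule out folds throughout the stable region.

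## 4 Main Results: Identification from Unpaired Snapshots

We reduce the equations **(S1)**, solve them for decoupled networks **(S2)**, and extend uniqueness to almost every network **(S3)**. We then count episodes **(S4)** and turn to recovery **(S5)**.

**(S1) Reducing the Lyapunov equation.** The three blocks of (1) are

$$\operatorname{Sym}(SP-GX)=2I,\qquad BP=RX+XS-MG,\qquad \operatorname{Sym}(RM-BX^\top)=2I. \tag{2}$$

Put $\Lambda=GXP^{-1}$ and $V=GMG-\Lambda P\Lambda^\top$. On skew-symmetric matrices $\Xi$, define

$$\mathcal J\Xi=\operatorname{Sym}\big((R\Xi+\Xi S)\Lambda^\top-GB\,\Xi\big). \tag{3}$$

Call $B$ *critical* if $\mathcal J$ is not injective.

**Lemma 1.** *(a) The map $B\mapsto\Lambda$ is a semialgebraic homeomorphism from $U_\rho$ onto the set where $R+\Lambda$ and $S-\Lambda$ are positive stable. Its inverse is given by*

$$\begin{gathered}\operatorname{Sym}((S-\Lambda)P)=2I,\qquad \operatorname{Sym}((R+\Lambda)V)=2G^2+2\Lambda\Lambda^\top,\\ GB=(R\Lambda P+\Lambda PS-\Lambda P\Lambda^\top-V)P^{-1}.\end{gathered}\tag{4}$$

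*(b) The map $f_\rho$ is proper as a map into pairs of positive definite matrices. So is $(\rho,B)\mapsto f_\rho(B)$ when $\rho$ is restricted to a compact set.*

*(c) The map $f_\rho$ is an immersion at every noncritical $B$.*

**(S2) Decoupled networks as witnesses.** For one gene, put $\gamma=r+s$ and

$$u=1/\gamma,\quad a=s/g,\quad b=1/g,\qquad \Phi(p)=\frac{up+(ap-b)^2}{p-u}\quad(p>u). \tag{5}$$

Positive rates correspond bijectively to positive triples $(u,a,b)$ with $b>au$. The curve $\Phi$ relates the two variances of an isolated gene, whatever its self-regulation. Relations that are insensitive to feedback were also exploited by Hilfinger et al. (2016).

**Lemma 2.** *(a) For any $p_i>u_i$, exactly one $B\in U_\rho$ has $P=\operatorname{diag}(p_i)$ and $M=\operatorname{diag}(\Phi_i(p_i))$. It is diagonal, and*

$$\Lambda_{ii}=\lambda_i:=s_i-\frac1{p_i},\qquad g_iB_{ii}=\beta_i:=r_is_i-\nu_i,\qquad \nu_i:=\frac{r_i^2+g_i^2}{\gamma_ip_i-1}. \tag{6}$$

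*(b) This $B$ is noncritical if and only if, for all $i<j$,*

$$c_{ij}:=(r_i+s_j)\lambda_j+\beta_j-(r_j+s_i)\lambda_i-\beta_i\ne0. \tag{7}$$

*For every $\rho$, some choice of the $p_i$ satisfies (7).*

*(c) The image $f_\rho(U_\rho)$ determines $\rho$.*

Both lemmas are proved in Appendix A.

**(S3) From one witness to almost every network.** Call $\rho$ *regular* if its critical set has dimension at most $n^2-2$. The next two lemmas, proved in Appendices B and C, show that the critical set generically cannot separate the stable region.

**Lemma 3.** *The set $U_\rho$ is connected for every $\rho$.*

**Lemma 4.** *The irregular rates form a semialgebraic set of dimension less than $3n$.*

**Proposition 1.** *Let $\rho$ and $\rho'$ be regular, possibly equal. For almost every $B\in U_\rho$, there is no $B'\in U_{\rho'}$ with $(\rho',B')\ne(\rho,B)$ and $f_{\rho'}(B')=f_\rho(B)$.*

The proof is in Appendix D.

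**(S4) The exact number of episodes.** The answer to Problem 1 is $q+1$.

**Theorem 1 (Sufficiency).** *Let $n\ge2$, $q\in\{0,2,3\}$ and $H\ge q+1$. Under Assumption 1, almost every $\xi$ is the only parameter with data $F_H(\xi)$.*

**Theorem 2 (Lower bound).** *Let $n\ge2$ and $q\in\{2,3\}$, and let Assumption 1 hold.*

*(a) If $1\le H<q$, almost every $\xi$ lies on a manifold of dimension at least $(q-H)n$ on which $F_H$ is constant.*

*(b) If $H=q$, almost every $\xi$ has a finite fibre. However, for every $\epsilon\in(0,1/4)$ there is a nonempty open set of data whose points each have at least $2^n$ preimages. For each gene $j$, one of these preimages has the following two properties in episode $q$:*

- *its dominant eigenvalue is simple and lies in $(-\epsilon,0)$;*
- *the sum of $|\kappa|$ over the nodes outside gene $j$ is below $\epsilon$.*

The proofs are in Appendix E. In (b), the top-ranked node of that preimage belongs to gene $j$. So even exact covariances near a tipping point can leave every gene a candidate, and the ambiguity survives all small perturbations of the data.

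Using one further experiment to remove a finite ambiguity is a familiar device (Sontag, 2002; Ovchinnikov et al., 2022). Here each episode brings $n^2$ new unknowns, and Proposition 1 is what makes the device work.

**(S5) From the marginals to the intervention.** Suppose the rates are known and $R=rI$. A common mRNA lifetime is also used in the source's simulations. With $\Pi=P^{-1}$, form

$$\mathcal N=\begin{pmatrix}G^{-1}(2I-\operatorname{Sym}(SP))G^{-1}&G^{-1}\\G^{-1}&0\end{pmatrix},\qquad
\mathcal Q=\begin{pmatrix}2I-2rM&-MG\Pi\\-\Pi GM&2r\Pi+\operatorname{Sym}(S\Pi)\end{pmatrix},$$

and let $\mathcal T=\mathcal N^{-1}\mathcal Q$. These matrices depend only on the rates and on $(M,P)$.

**Theorem 3 (Explicit recovery).** *Let the rates be known, with $R=rI$. Then $\det(zI-\mathcal T)=\chi(z)^2$ for a monic polynomial $\chi$ of degree $n$. If $\mathcal T$ is nonderogatory, then $B$ is the only network with the given marginals, and*

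$$\ker\chi(\mathcal T)=\operatorname{col}\begin{pmatrix}I\\X^\top\end{pmatrix},\qquad B=(rX+XS-MG)\Pi.$$

*For every $(r,S,G)$, the matrix $\mathcal T$ is nonderogatory for almost every $B\in U_\rho$. For almost every $(r,S,G)$, this also holds for almost every stable $B$ with any prescribed zero pattern.*

The zero pattern need not be known. The method is a relative of the invariant-subspace solution of Riccati equations (Potter, 1966). Here the second quadratic constraint doubles every eigenvalue, which removes the usual choice among subspaces.

**Corollary 1.** *In the setting of Theorem 1, fix $\xi$ outside a null set, and fix a compact set of positive rates containing $\rho$. Measure $N$ independent cells per modality and episode. Fit $F_H$ to the known numbers and the sample covariances by least squares, with rates in that compact set. Then $\|\hat\xi-\xi\|=O_P(N^{-1/2})$ as $N\to\infty$. The same rate holds for $\kappa$ in each episode whose dominant eigenvalue is simple.*

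Both results are proved in Appendix F.

## 5 Examples

**Two kinetic laws.** The single genes

$$(r,s,g,B)=\left(\tfrac58,\tfrac38,\tfrac18,\tfrac32\right)\qquad\text{and}\qquad\left(\tfrac1{52},\tfrac3{13},\tfrac1{13},0\right)$$

both have $s/g=3$, $M=52$ and $P=29/3$. One activates itself and the other is unregulated. Their cross-covariances, 21 and 16, would tell them apart. The construction for Theorem 2 starts from this pair.

**Reversing a cycle.** "Almost every" cannot be replaced by "every", even for known rates. Let $R,S,G$ be scalar and let $B$ be normal. In a suitable orthonormal basis, $B$ consists of $1\times1$ blocks and $2\times2$ multiples of rotations. By symmetry, $M$ and $P$ are block diagonal and scalar on each block. A reflection in each $2\times2$ block fixes them and sends $B$ to $B^\top$. Hence $f_\rho(B)=f_\rho(B^\top)$.

In particular, a stable symmetric three-gene repressilator and its reversal have the same unpaired data. With paired data and known rates, (2) determines every $B$.

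## 6 Conclusions

Under known isotropic noise and shared rates, same-cell measurement of mRNA and protein is generically unnecessary for identification. Giving it up requires exactly four episodes when nothing is known about the rates, three when the mean ratios are known, and one when the rates are known. Appendix G lists the limitations.

## A Proofs of Lemmas 1 and 2

We use Lyapunov's theorem throughout: $L$ is positive stable if and only if $\operatorname{Sym}(LY)\succ0$ for some $Y\succ0$. In that case each positive definite right-hand side has a unique solution, and that solution is positive definite.

We also use standard facts about semialgebraic sets (Bochnak et al., 1998).

- Semialgebraic maps do not increase dimension, and they preserve it when their fibres are finite.
- A $k$-dimensional family of $l$-dimensional fibres has dimension $k+l$.
- Discrete sets are finite, and null sets are those of less than full dimension.
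- Removing a closed set of codimension at least two does not disconnect an open connected set.

**Lemma 1(a).** The first two equations of (2) are the first and third of (4). Multiply the last equation of (2) by $G$ on both sides and substitute for $GB$. This gives

$$\operatorname{Sym}((R+\Lambda)V)-\Lambda\operatorname{Sym}((S-\Lambda)P)\Lambda^\top=2G^2.$$

So (2) and (4) are equivalent. Moreover, $C\succ0$ if and only if $P,V\succ0$. Lyapunov's theorem now gives the bijection, which is rational in both directions.

**Lemma 1(b).** Let $(M,P)$ and $\rho$ stay in compact sets. Then $X$ is bounded because $C\succeq0$, and $B$ is bounded by (2). Any limit satisfies (1) with $C\succeq0$. If $y^*A=\lambda y^*$ with $y\ne0$, then $(\operatorname{Re}\lambda)\,y^*Cy=-|y|^2$. Hence the limit $A$ is Hurwitz.

**Lemma 1(c).** Differentiate (2) and suppose $\dot M=\dot P=0$. The three equations say that $\Xi=G\dot X$ is skew, that $G\dot BP=R\Xi+\Xi S$, and that $\mathcal J\Xi=0$. At a noncritical point this forces $\Xi=0$, so $\dot B=0$. ∎

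**Lemma 2(a).** Suppose $f_\rho(B)=(\operatorname{diag}(m_i),\operatorname{diag}(p_i))$, with $B$ arbitrary. The first equation of (2) gives $X_{ii}=a_ip_i-b_i$. Substituting the second equation into the diagonal of the third gives

$$m_i(p_i-u_i)-u_ip_i-(a_ip_i-b_i)^2=u_ip_i\sum_{j\ne i}\frac{(r_i+s_j)X_{ij}^2}{p_j}\ \ge 0. \tag{8}$$

Thus $p_i>u_i$ and $m_i\ge\Phi_i(p_i)$. Equality for all $i$ forces $X$ to be diagonal, and then (2) gives (6).

Conversely, the diagonal $B$ in (6) solves (2) with these marginals. It is stable, because gene $i$ has characteristic polynomial $z^2+\gamma_iz+\nu_i$ with $\nu_i>0$.

**Lemma 2(b).** At this network, (3) reads $(\mathcal J\Xi)_{ij}=c_{ij}\Xi_{ij}$ for $i<j$, with zero diagonal. As $p_j\downarrow u_j$, we have $\beta_j\to-\infty$ while $\lambda_j$ stays bounded. So each $c_{ij}$ is a nonzero rational function of the $p_i$, and a generic choice satisfies (7).

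**Lemma 2(c).** By (8) and part (a), the diagonal pairs in the image determine each interval $(u_i,\infty)$. They also determine $\Phi_i$, as the least possible $m_i$. This gives the polynomial $(a_ip-b_i)^2$, and hence the positive numbers $a_i,b_i$. ∎

## B Proof of Lemma 3

Let $\Gamma=R+S$. By Lemma 1(a), we must connect all *splittings* $\Gamma=L_1+L_2$ into two positive stable matrices. For invertible $W$, write $L^W=W^{-1}LW$. Call $W$ *admissible* if $\Gamma^W$ has positive diagonal. Admissibility is an open condition, is unaffected by scaling columns, and holds for every orthogonal $W$.

**Step 1: reduction to admissible bases.** Given a splitting, choose $Y_1,Y_2\succ0$ with $\operatorname{Sym}(L_kY_k)\succ0$. After perturbing $Y_1$, we can write $Y_2=WW^\top$ and $Y_1=W\operatorname{diag}(\mu)W^\top$ with distinct $\mu_i>0$. Then

$$\operatorname{Sym}(L_1^W\operatorname{diag}(\mu))\succ0,\qquad \operatorname{Sym}(L_2^W)\succ0, \tag{9}$$

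so $W$ is admissible.

Keep $\mu$ fixed. For any admissible $W$, define $\sigma(W)=(L_1,\Gamma-L_1)$ by

$$(L_1^W)_{ii}=\tfrac12\Gamma^W_{ii},\qquad (L_1^W)_{ij}=\frac{\mu_i}{\mu_i-\mu_j}\,(\Gamma^W_{ij}+\Gamma^W_{ji})\quad(i\ne j).$$

Both matrices in (9) are then diagonal and positive, so $\sigma(W)$ is a splitting. Since (9) is convex, a segment joins the given splitting to $\sigma(W)$.

The map $\sigma$ is continuous and equals $(\Gamma/2,\Gamma/2)$ at diagonal $W$. Each component of $O(n)$ contains a diagonal matrix. It therefore suffices to join every admissible $W$ to $O(n)$ through admissible matrices.

**Step 2: orthogonalising two columns.** Fix columns $w_i,w_j$. Changing the basis of their plane changes only two diagonal entries of $\Gamma^W$. These are the diagonal entries of the compression of $\Gamma$ to the plane along the other columns. The compression has positive trace. Let $K$ be its traceless part.

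Replace the pair by $(w_i\cos t+w_j\sin t,\ -w_i\sin t+w_j\cos t)$. The first diagonal entry of $K$ becomes $c\cos(2t-t_0)$ for constants $c,t_0$. Turning in a suitable direction decreases its absolute value to zero, which preserves admissibility. Now $Kw_i=k\,w_j$ and $Kw_j=k'w_i$. We continue while keeping the diagonal of $K$ zero.

If $k'=0$, move $w_i$ until it is orthogonal to $w_j$. The case $k=0$ is symmetric.

Otherwise, $(w,Kw/k)$ is a basis giving zero diagonal whenever $w\neq0$ is not an eigenvector of $K$. The form $w^\top Kw$ has a zero in the component of such vectors that contains $w_i$:

- If $K$ has real eigenvalues, that component is a sector, and the form has opposite signs on its two boundary rays.
- If it does not, the component is the punctured plane, and the form is traceless.

Moving $w$ to this zero makes the pair orthogonal.

**Step 3: iteration.** Keep all columns of unit length, and repeatedly apply Step 2 to the least orthogonal pair. Each application divides $|\det W|$ by the sine of that pair's angle. Since $|\det W|\le1$, these sines tend to one, so $W^\top W\to I$. The compact set $O(n)$ lies inside the open admissible set, so eventually an admissible segment joins $W$ to $O(n)$. ∎

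## C Proof of Lemma 4

We complexify the problem and let the noise be diagonal. Use the variables $(\Lambda,r,s,d,e)\in\mathbb C^{n^2+4n}$, and put $D=\operatorname{diag}(d)$, $E=\operatorname{diag}(e)$, $L_1=R+\Lambda$ and $L_2=S-\Lambda$. Let $\mathcal Z$ be the Zariski open set on which both maps $Y\mapsto\operatorname{Sym}(L_kY)$ are invertible on complex symmetric matrices. On $\mathcal Z$, define $P,V_0,V_1$ by

$$\operatorname{Sym}(L_2P)=2E,\qquad \operatorname{Sym}(L_1V_0)=2\Lambda E\Lambda^\top,\qquad \operatorname{Sym}(L_1V_1)=2D.$$

Where $\det P\ne0$, define $GB$ by the last formula of (4) with $V=V_0+V_1$, and define $\mathcal J$ by (3). Actual networks have $d_i=g_i^2$ and $e_i=1$.

Call a pair $(V,P)$ *degenerate* if $\operatorname{rank}(\alpha V+\alpha'P)\le n-2$ for some $(\alpha,\alpha')\ne0$. Let $\mathcal D\subset\mathcal Z$ be the set where $(V_1,P)$ is degenerate. It is Zariski closed, being the projection of a closed subset of $\mathcal Z\times\mathbb P^1$. It is a proper subset, as the choice $\Lambda=0$, $R=S=E=I$ with distinct $d_i$ shows.

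Steps 1 and 2 prove that $\mathcal D$ contains no hypersurface. Suppose instead that an irreducible polynomial $\psi$ defines a component of $\mathcal D$. The three groups of variables $(\Lambda,r,s)$, $d$ and $e$ can be scaled separately without changing $\mathcal D$. The scaling group is connected, so it preserves each component. Hence $\psi$ is homogeneous in each group of variables.

**Step 1: $\psi$ does not involve $d$ or $e$.** This is an avoided-crossing argument in the spirit of von Neumann & Wigner (1929). Take $R=S=E=I$ and $\Lambda_{ij}=\varepsilon\mathbf 1_{i<j}$. Let $d$ range over the plane $d_i=\alpha i+\alpha'i^2$. For $d\ne0$ in this plane, no three coordinates coincide and no two vanish.

For bounded $d$ and $\mu$, we have $V_1-\mu P=D-\mu I+O(\varepsilon)$ and

$$(V_1-\mu P)_{ij}=-\tfrac\varepsilon2(d_j+\mu)+O(\varepsilon^2)\qquad(i<j).$$

Suppose $(V_1,P)$ is degenerate along a sequence of nonzero $\varepsilon\to0$ with $|d|=1$. Then $V_1-\mu P$ has rank at most $n-2$ for a bounded sequence $\mu$. Pass to a subsequence along which $d$ and $\mu$ converge. In the limit, exactly two coordinates $d_i,d_j$ equal $\mu$, and $\mu\ne0$.

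The block on the other indices is eventually invertible, so its $2\times2$ Schur complement must vanish. But the off-diagonal entry of that complement is $-\varepsilon(\mu+o(1))$, a contradiction.

Thus, for some $\varepsilon$, the polynomial $\psi$ has no zero on the punctured plane. It must therefore have degree zero in $d$. The involution $(\Lambda,r,s,d,e)\mapsto(-\Lambda,s,r,e,d)$ exchanges $V_1$ and $P$. So the same conclusion holds for $e$.

**Step 2: $\psi$ is constant.** Call $(\Lambda,r,s)$ *good* if it satisfies two conditions:

- the maps sending a symmetric $Y$ to the off-diagonal part of $\operatorname{Sym}(L_kY)$ are onto, for $k=1,2$;
- their respective kernels contain matrices $V$ and $P$ that form a nondegenerate pair.

Goodness is an open condition, and it is invariant under diagonal conjugation of $\Lambda$.

No zero of $\psi$ is good. Otherwise some good zero would lie in $\mathcal Z$, since $\mathcal Z$ is dense in the irreducible hypersurface $\{\psi=0\}$. Defining $d,e$ by $\operatorname{Sym}(L_1V)=2D$ and $\operatorname{Sym}(L_2P)=2E$ would then give a zero of $\psi$ in $\mathcal Z\setminus\mathcal D$.

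Now consider the plane $R=S=\alpha I$, $\Lambda=\alpha'J$, where $J_{i,i+1}=1$ and all other entries of $J$ vanish. We show that all its nonzero points are good.

*Case $\alpha\ne0$.* For $\alpha'=0$, both kernels consist of the diagonal matrices, and the point is good. Diagonal conjugation makes any $\alpha'$ arbitrarily small, so all these points are good.

*Case $\alpha=0$.* Both kernels are given by

$$Y_{i+1,j}+Y_{i,j+1}=0\quad(i<j),\qquad Y_{i,n+1}:=0.$$

These equations link all entries of each antidiagonal $i+j=c$. They force that antidiagonal to vanish if $c\ge n+2$. For each $c=2,\dots,n+1$ they leave one solution $Y^{(c)}$, whose entries on the antidiagonal are $\pm1$. The kernels thus have dimension $n$, so the maps are onto.

A combination of $Y^{(n)}$ and $Y^{(n+1)}$ is invertible if the coefficient of $Y^{(n+1)}$ is nonzero. Any other nontrivial combination has rank $n-1$. So the pair is nondegenerate.

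A nonconstant homogeneous polynomial has a nonzero root on every complex plane through the origin. Hence $\psi$ is constant, which is a contradiction.

**Step 3: the critical set contains no hypersurface.** Work on $\mathcal Z'=\mathcal Z\cap\{\det P\ne0\}$, whose definition does not involve $d$. The operator $\mathcal J$ is affine in $d$, with linear part

$$\mathcal J_1\Xi=T\Xi-\Xi T^\top,\qquad T=V_1P^{-1}.$$

If $T$ is nonderogatory, every solution of $T\Xi=\Xi T^\top$ is symmetric (Taussky & Zassenhaus, 1959). Indeed, for a cyclic vector $y$ of $T^\top$, the number $y^\top T^i\,\Xi\,(T^\top)^jy$ depends only on $i+j$. Therefore $\mathcal J_1$ is injective on skew matrices outside $\mathcal D$.

Suppose $\mathcal J$ fails to be injective on an irreducible hypersurface $\{\phi=0\}$ meeting $\mathcal Z'$. Regard the maximal minors of $\mathcal J$ as polynomials in $d$, with coefficients regular in the other variables. Then $\phi$ divides each of them. Their homogeneous parts of degree $\binom n2$, the largest possible degree, are the maximal minors of $\mathcal J_1$. So the top homogeneous part $\phi_\infty$ of $\phi$ in $d$ divides every maximal minor of $\mathcal J_1$.

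It follows that $\{\phi_\infty=0\}\cap\mathcal Z'\subset\mathcal D$. This set is nonempty, because either $\phi_\infty=\phi$ or $\phi_\infty$ vanishes at $d=0$. It is therefore a hypersurface, contradicting Steps 1 and 2.

**Step 4: return to real networks.** By Step 3, the real critical points form a set of dimension at most $n^2+4n-2$. For a positive diagonal matrix $\Delta$, the substitution

$$(\Lambda,D,E)\mapsto(\Delta\Lambda\Delta^{-1},\ \Delta D\Delta,\ \Delta E\Delta)$$

replaces $\mathcal J$ by the conjugate operator $\Delta\Xi\Delta\mapsto\Delta(\mathcal J\Xi)\Delta$. So the slice $E=I$ has dimension at most $n^2+3n-2$. The rates over which this slice has a fibre of dimension at least $n^2-1$ thus form a set of dimension at most $3n-1$. Lemma 1(a) transfers this from $\Lambda$ to $B$. ∎

## D Proof of Proposition 1

Write $f=f_\rho$ and $f'=f_{\rho'}$, with domains $U,U'$ and critical sets $\Sigma,\Sigma'$. Call $B'$ a *twin* of $B$ if $f'(B')=f(B)$ and $(\rho',B')\ne(\rho,B)$. Put

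$$U_0=U\setminus\big(\Sigma\cup f^{-1}(f'(\Sigma'))\big).$$

The removed set is closed, because $f'$ is proper. It has dimension at most $n^2-2$, because $f$ has finite fibres off $\Sigma$. By Lemma 3, the set $U_0$ is connected and has full measure in $U$.

**Step 1: a dichotomy.** Fix $B\in U_0$. The fibre of $f'$ over $f(B)$ is compact and consists of immersion points. It is therefore a finite set $\{B'_l\}$, possibly empty. Near each $B'_l$, the immersion $f'$ has an analytic left inverse $\pi_l$.

Take a small ball $O\subset U_0$ around $B$. By properness, every solution of $f'(Y')=f(Y)$ with $Y\in O$ is of the form $Y'=\pi_l(f(Y))$. If $\rho=\rho'$, discard the index with $B'_l=B$, which gives only $Y'=Y$. For the other indices, $\pi_l(f(Y))\ne Y$ on a small enough ball.

The points of $O$ that have twins thus form the union of the zero sets of the analytic maps $f'\circ\pi_l\circ f-f$. Each zero set is either null or all of $O$. Since $U_0$ is connected, either almost no point of $U_0$ has a twin, or every point does. We exclude the second case.

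**Step 2: equal rates.** Lemma 2 gives a noncritical diagonal $B$ that is alone in its fibre. This point lies in $U_0$ and has no twin.

**Step 3: different rates.** Suppose every point of $U_0$ has a twin. Then $f(U)\subset f'(U')$, since proper maps have closed images. The set $f'^{-1}(f(U))$ maps onto a set of dimension $n^2$, so it is not null. Step 1 with the roles exchanged gives $f'(U')\subset f(U)$. By Lemma 2(c), $\rho=\rho'$, a contradiction. ∎

## E Proofs of Theorems 1 and 2

**Theorem 2(a).** The rational map $F_H$ has constant rank off a null set. Its domain exceeds its target in dimension by $(q-H)n$. The constant rank theorem gives the claim.

**Theorem 2(b).** For $H=q$, the domain and the target have the same dimension.

**Step 1: two curves with $q$ crossings.** Expanding (5) gives

$$\Phi(p)=a^2p+(u+a^2u-2ab)+\frac{u^2+(b-au)^2}{p-u}.$$

The two genes of Section 5 have $(u,a,b)=(1,3,8)$ and $(\tilde u,\tilde a,\tilde b)=(4,3,13)$. Their curves are

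$$\Phi(p)=9p-38+\frac{26}{p-1},\qquad \tilde\Phi(p)=9p-38+\frac{17}{p-4}.$$

The difference $\tilde\Phi-\Phi$ changes sign at $p=29/3$ and is negative afterwards.

Decrease $\tilde b$ slightly. The difference now has a positive limit at infinity, which creates a second crossing as far out as we wish. This handles $q=2$, since $a=\tilde a$. For $q=3$, also decrease $\tilde a$ by a much smaller amount. The difference then tends to $-\infty$, which creates a third crossing farther out.

We obtain crossings $p_1<\dots<p_q$, with $p_1$ near $29/3$ and $p_2$ arbitrarily large. Let $m_k$ be the common value of the curves at $p_k$. By Lemma 2, both kinetic laws produce the variances $(m_k,p_k)$ in episode $k$.

**Step 2: both single-gene solutions are nonsingular.** Set $y=(y_0,y_1,y_2,y_3)=(u,a^2,ab,b^2)$. This immerses the rates into the cone $y_1y_3=y_2^2$. The data impose the linear equations

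$$m_kp_k=y_0(m_k+p_k)+y_1p_k^2-2y_2p_k+y_3\qquad(k\le q),$$

together with $y_1=9$ when $q=2$. These three equations are independent by the Vandermonde determinant. They therefore define the line through $y$ and $\tilde y$.

On this line, the quadratic $y_1y_3-y_2^2$ vanishes at $y$ and $\tilde y$. At their midpoint it equals $(a\tilde b-\tilde ab)^2/4\ne0$. So both zeros are simple, and the line meets the cone transversally. Hence the single-gene data map has injective differential at both solutions.

**Step 3: assembling $n$ genes.** Take $n$ decoupled genes and give each one either kinetic law. Multiply the $2\times2$ system matrix of gene $i$ by a factor $t_i$ close to one, in every episode. This divides both its variances by $t_i$ and leaves $s_i/g_i$ unchanged. All $2^n$ choices have the same data.

Each $c_{ij}$ in (7) becomes a quadratic form in $(t_i,t_j)$. The coefficient of $t_j^2$ is

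$$s\lambda+\beta=s(\gamma-1/p)-\nu,$$

evaluated for the unscaled gene $j$. This expression increases with $p$. At $p=29/3$ it equals $\frac{39}{116}-\frac3{64}>0$ for the first law and $\frac{51}{1508}-\frac3{676}>0$ for the second. It is therefore positive at all crossings when the perturbations in Step 1 are small. A generic choice of the $t_i$ then makes every episode of all $2^n$ choices noncritical.

At a decoupled network, the first-order change in $(M_{ii},P_{ii})$ depends only on gene $i$'s rates and on $B_{ii}$. By Step 2, a tangent vector in the kernel of $dF_q$ has $\dot\rho=0$. By Lemma 1(c), it then vanishes. So $F_q$ is a local diffeomorphism at all $2^n$ points, and all nearby data have at least $2^n$ preimages.

**Step 4: conflicting targets.** For large $p$, the larger root of $z^2+\gamma z+\nu$ is real and asymptotic to $-(r^2+g^2)/(\gamma^2p)$. The constant $(r^2+g^2)/\gamma^2$ is $13/32$ for the first law and close to $17/169$ for the second.

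Give the second law to gene $j$ alone. If $p_q$ is large and the $t_i$ are close to one, the dominant eigenvalue of episode $q$ is simple, lies in $(-\epsilon,0)$, and belongs to gene $j$. The participation factors vanish outside that gene. By continuity, the stated properties hold on a smaller neighbourhood of the data.

**Step 5: generic finiteness.** By Step 3, the rational function $\det dF_q$ is not identically zero. Let $Z$ be the set where it vanishes or where $\rho$ is irregular. By Lemma 4, $Z$ has less than full dimension. The same holds for $F_q(Z)$, and hence for $F_q^{-1}(F_q(Z))$.

Outside this last set, fibres are discrete and semialgebraic, and so finite. Every point of such a fibre has regular rates. ∎

**Theorem 1.** For almost every $(\rho,B^{(1)},\dots,B^{(q)})$, the known numbers and the first $q$ episodes leave finitely many candidate rate vectors, all of them regular. For $q=0$ this is Lemma 4, and otherwise it is Step 5.

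Apply Proposition 1 to each candidate $\rho'\ne\rho$. Almost every $B^{(q+1)}$ excludes all of them, so the rates are determined. Proposition 1 with $\rho'=\rho$ then determines each $B^{(k)}$ outside a null set. All sets involved are semialgebraic, so Fubini's theorem completes the proof. ∎

## F Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Let $\mathcal W$ be the column space of $\binom{I}{X^\top}$. The first equation of (2) says that the symmetric form $\mathcal N$ vanishes on $\mathcal W$. When $R=rI$, substituting the second equation into the third shows that $\mathcal Q$ also vanishes on $\mathcal W$.

The form $\mathcal N$ is nondegenerate and $\dim\mathcal W=n$, so $\mathcal W$ is its own $\mathcal N$-orthogonal complement. Hence $\mathcal T\mathcal W\subset\mathcal W$.

The operator $\mathcal T$ is self-adjoint for $\mathcal N$. Its action on $\mathbb R^{2n}/\mathcal W$ is therefore dual to its action on $\mathcal W$. If $\chi$ is the characteristic polynomial of $\mathcal T|_{\mathcal W}$, then $\mathcal T$ has characteristic polynomial $\chi^2$. In particular, the data determine $\chi$.

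We have $\mathcal W\subset\ker\chi(\mathcal T)$. For nonderogatory $\mathcal T$, this kernel has dimension $\deg\chi=n$, so equality holds. This determines $X$, and (2) determines $B$.

Being nonderogatory means that $I,\mathcal T,\dots,\mathcal T^{2n-1}$ are linearly independent. This is the nonvanishing of some rational function of $B$. So one witness in a linear space of matrices $B$ proves the property almost everywhere on the stable part of that space.

For diagonal $B$, the matrix $\mathcal T$ splits into $2\times2$ blocks. No block is scalar, because the lower right entry of its $\mathcal Q$ is $2\gamma_i/p_i$ while that of its $\mathcal N$ is zero. The double eigenvalue of block $i$ is $z_i=\gamma_i\lambda_i+\beta_i$. Thus $\mathcal T$ is nonderogatory whenever the $z_i$ are distinct.

Since $z_j-z_i=c_{ij}$, Lemma 2(b) gives a witness for every $(r,S,G)$. At $B=0$,

$$z_i=\frac{\gamma_is_ig_i^2}{r\gamma_i+g_i^2}.$$

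These values are distinct for almost every $(r,S,G)$, and $B=0$ lies in every zero pattern. ∎

**Corollary 1.** For almost every $\xi$, the fibre is $\{\xi\}$ and $dF_H$ is injective. For the injectivity, the known numbers and the first $q$ episodes force $\dot\rho=0$, and Lemma 1(c) then applies to each episode.

Together with Lemma 1(b), this gives constants $c,\delta>0$ such that every $\xi'$ with rates in the compact set satisfies

$$\|F_H(\xi')-F_H(\xi)\|\le\delta\quad\Longrightarrow\quad\|\xi'-\xi\|\le c\,\|F_H(\xi')-F_H(\xi)\|.$$

The empirical data $\hat F$ are within $O_P(N^{-1/2})$ of $F_H(\xi)$. By properness, a least-squares minimiser exists with probability tending to one. It satisfies $\|F_H(\hat\xi)-F_H(\xi)\|\le2\|\hat F-F_H(\xi)\|$, which gives the rate for $\hat\xi$. The projector of a simple eigenvalue is a smooth function of $A$, which gives the rate for $\kappa$. ∎

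## G Limitations

Theorem 1 is generic over unrestricted tuples of regulatory matrices. It makes no claim for a prescribed lower-dimensional family, such as episodes that differ in a single entry. Sparse networks are covered by Theorem 3, which needs known rates and a common mRNA lifetime. Outside that setting we give no efficient algorithm.

The constant in Corollary 1 depends on the network and on $n$, so the corollary is not a guarantee for samples smaller than the dimension. All results concern the stationary linearised model with known isotropic noise, and we report no experiments.
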